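\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rmrk}{Remark}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\HH}{\mathsf{H}}

\begin{document}

\title{The Exact Price of an Unknown Block Partition\\ in Angular Power Spectrum Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many antennas, and what signal-to-noise ratio, are needed to compensate for not knowing the blocks of an angular power spectrum. The benchmark is an oracle that is told the support and observes the covariance of an $M$-antenna uniform linear array with error $\eta$. We first prove that $3M-2$ antennas and error $\eta^3$ suffice to attain the Wasserstein accuracy of this oracle, up to an absolute constant and simultaneously for all closed supports. With $4M-3$ antennas and error $\eta^4$, \emph{every} nonnegative spectrum that fits the data attains it. Both antenna counts and both exponents are the smallest possible, for every $M\ge2$. Nothing is assumed about the number, widths, or separation of the blocks. We then derive an oracle inequality for finitely many channel samples, and an error bound for the latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty that remains informative below the Rayleigh limit.
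\end{abstract}

\section{Introduction}
In MIMO communication systems, the power arriving at an array is typically concentrated on a few angular intervals, so the angular power spectrum (APS) is block-sparse. When the intervals are \emph{known}, restricting the estimate to them improves the error bounds \cite{Cavalcante}. They are determined by the scatterers, however, and are seldom available to the receiver.

Kuroda, Cavalcante, and Yukawa \cite{KCY} approach this difficulty with the latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty of \cite{KK}; nonconvex variants appear in \cite{Furuhashi}. They give conditions under which the penalty, evaluated at a given vector, groups entries of similar magnitude, and they report clear gains in simulations. Their theorem does not involve the measurements. It therefore leaves open the question behind the method: can a receiver that does not know the blocks be as accurate as one that does, and at what cost?

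Our first goal is to answer this question for arbitrary supports. For point sources without noise, counting unknowns suggests that twice as many antennas should be enough. Our main result (Theorem~\ref{theo:main}) shows that the true factor is three for the best estimator, and four if all nonnegative fits are to be accurate. The same factors apply to the signal-to-noise ratio in decibels. As reviewed in Sect.~\ref{sect:known}, earlier bounds ignore the support or are tailored to special geometries. To our knowledge, no comparison with the oracle that is uniform over supports was available, with any factor.

Our second goal is to apply this result to the setting of \cite{KCY}. We give a convex estimator that competes with the oracle when only finitely many channel samples are observed (Theorem~\ref{theo:samples}). We also bound the $\ell_1$ error of the LOP-$\ell_2/\ell_1$ estimate under the physical array model (Corollary~\ref{coro:lop}).

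\section{Preliminaries}
Let $\TT:=\mathbb{R}/2\pi\mathbb{Z}$, with arc distance $|x-y|$ and uniform probability measure $\lambda$. Let $\cT_n$ be the complex span of $e^{\imath j\theta}$, $|j|\le n$. A real signed measure $\sigma=\sigma_+-\sigma_-$ has total variation $\|\sigma\|$, and $\delta_\theta$ is the unit mass at $\theta$. The sets $E,E'\subset\TT$ are always nonempty and closed, and $\cM(E)$ consists of the nonnegative measures on $E$ of mass at most one. We write $\|f\|_E$ for the supremum norm on $E$ and $\|f\|_\mu$ for the $L^2(\mu)$ norm. The relation $A\lesssim B$ means $A\le CB$ with an absolute constant $C$. Errors are measured by
\[
d(\mu,\nu):=\sup_{f\in\mathcal{F}}\int f\,\mathrm{d}(\mu-\nu),\qquad
\mathcal{F}:=\{f\colon\TT\to[-1,1]\mid f\text{ is $1$-Lipschitz}\}.
\]
For measures of equal mass, $d$ is within a factor $\pi/2$ of the Wasserstein-$1$ distance.

\subsection{Oracle accuracy for a known block partition}
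We regard the APS as a nonnegative measure $\mu$ in the spatial frequency $\theta\in\TT$, which is proportional to the sine of the angle of arrival. A directive gain common to the antennas is absorbed in $\mu$. A uniform linear array with $M$ antennas has the channel covariance matrix
\[
\bR_M(\mu):=\int\bm{a}(\theta)\bm{a}(\theta)^{\HH}\,\mathrm{d}\mu(\theta),\qquad
\bm{a}(\theta):=(1,e^{\imath\theta},\ldots,e^{\imath(M-1)\theta})^{\mathsf{T}}.
\]
Thus $\bR_M(\mu)=\bR_M(\nu)$ if and only if $\mu-\nu$ annihilates $\cT_{M-1}$. We measure a Hermitian Toeplitz perturbation by the least power needed to produce it, $\|\bm{X}\|_\diamond:=\min\{\|\kappa\|\mid\bR_M(\kappa)=\bm{X}\}$. Then
\begin{equation}\label{eq:norms}
\max_{j,l}|X_{jl}|\le\|\bm{X}\|_\diamond\le\sqrt2\,\|\bm{X}\|_{\mathrm{op}},
\end{equation}
where the upper bound follows from Parseval's identity by taking $\kappa$ with density in $\cT_{M-1}$.

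An oracle that knows the union $E$ of the active blocks has the minimax error
\[
\cE_M(E,\eta):=\inf_{\Phi}\ \sup_{\mu\in\cM(E),\ \|\bm{X}\|_\diamond\le\eta}d\bigl(\Phi(\bR_M(\mu)+\bm{X}),\mu\bigr),\qquad\eta\in[0,1].
\]
The infimum is over all estimators, which may depend on $E$ and $\eta$. The quantity $\cE_M$ is defined for every closed set, including sets that mix point sources with blocks of very different scales.

\subsection{Nonnegative fitting, the LOP-$\ell_2/\ell_1$ penalty, and known results}
\label{sect:known}
A standard way to estimate the APS is to fit a nonnegative measure to the covariance \cite{Khalilsarai}. Without noise, Jackson's theorem bounds the error of any exact fit by $O(1/M)$; see \cite{KongValiant} for bounds of this type. This is the Rayleigh scale, and it takes no account of sparsity.

Much more is known for $K$ point sources. By Carath\'eodory's theorem, $K+1$ antennas determine them among all nonnegative measures \cite{GS}. Stability without separation is studied in \cite{MC,WuYang}. For fixed $K$, a moment error $\eta$ causes a Wasserstein error of order $\eta^{1/(2K-1)}$ among $K$-atomic measures and $\eta^{1/(2K)}$ among all nonnegative measures \cite{WuYang}. These bounds do not cover blocks of positive width, which contain infinitely many points.

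For a matrix spectrum made of one interval and some outlying points, Lanczos quadrature adapts to the length of the interval, at the cost of logarithmic factors that depend on the gaps \cite{Deflation}. Asymptotic support recovery for measures with atomic and continuous parts is treated in \cite{Karapetyan}. For general measures, the classical Chebyshev--Markov--Stieltjes inequalities and Weyl discs \cite{Akhiezer} control the set of fits through the Christoffel function, but do not relate it to the oracle error.

To choose among the fits on a grid of $N$ points, \cite{KCY} uses the LOP-$\ell_2/\ell_1$ penalty
\[
\psi_\alpha(\bm{x}):=\min_{\bm{\varsigma}\in\mathbb{R}_+^N,\ \|\bm{D}\bm{\varsigma}\|_1\le\alpha}\ \sum_{j=1}^N\Bigl(\frac{x_j^2}{2\varsigma_j}+\frac{\varsigma_j}{2}\Bigr).
\]
Here $\bm{D}$ takes first differences, $0/0:=0$, and $x^2/0:=\infty$ for $x\ne0$.

\section{Theoretical guarantees for estimation without the block partition}
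We compare the oracle with a receiver that has $M'$ antennas and noise level $\eta^p$, where $p>0$. An \emph{instance} is a tuple $(E,\mu,\eta,\hat{\bR})$ with $\mu\in\cM(\TT)$, $\eta\in[0,1]$, and $\hat{\bR}$ Hermitian Toeplitz, such that
\[
\mu(\TT\setminus E)\le\eta^p,\qquad\|\hat{\bR}-\bR_{M'}(\mu)\|_\diamond\le\eta^p.
\]
Some power may thus leak outside the blocks, as it does for the Gaussian-shaped clusters simulated in \cite{KCY}. A \emph{fit} is a nonnegative measure $\nu$ with $\|\hat{\bR}-\bR_{M'}(\nu)\|_\diamond\le\eta^p$. A \emph{blind estimator} is a map from $(\hat{\bR},\eta)$ to measures.

One blind estimator selects, among the supports compatible with the data, the one that is easiest for the oracle:
\begin{equation}\label{eq:optpart}
\minimize_{E',\,\nu}\ \cE_M(E',\eta)\quad\text{subject to }(E',\nu,\eta,\hat{\bR})\text{ being an instance}.
\end{equation}
Its output is a weak-$*$ cluster point of the measures $\nu$ along a minimizing sequence.

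\begin{theo}\label{theo:main}
Fix $M\ge2$, $M'\ge1$, and $p>0$, and consider the oracle inequality
\begin{equation}\label{eq:oracle}
d(\hat\mu,\mu)\le C\,\cE_M(E,\eta).
\end{equation}
\begin{enumerate}
\item[(a)] There is a finite $C$ such that every fit $\hat\mu$ satisfies \eqref{eq:oracle} on every instance if and only if
\[M'\ge4M-3\quad\text{and}\quad p\ge4.\]
\item[(b)] There are a finite $C$ and a blind estimator whose output $\hat\mu$ satisfies \eqref{eq:oracle} on every instance if and only if
\[M'\ge3M-2\quad\text{and}\quad p\ge3.\]
In that case \eqref{eq:optpart} is such an estimator.
\end{enumerate}
Whenever these conditions hold, $C$ can be taken to be an absolute constant.
\end{theo}

The proof compares the Cauchy transforms of $\mu$ and $\hat\mu$ at a complex point $w$. Put $n:=M-1$. From the accuracy of the oracle we extract two polynomials in $\cT_n$: an approximation $q$ of the Cauchy kernel $k_w$ on $E$, and a polynomial $L$ that is small on $E$ and has a simple zero at $w$. Part (a) uses the square of $(k_w-q)L$, which has degree $4n$. In part (b) the estimate has an approximation $q'$ of its own, and the product $(k_w-q)(k_w-q')L$ requires only degree $3n$. Appendix~\ref{app:suff} proves sufficiency and Appendix~\ref{app:nec} proves necessity.

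\begin{rmrk}
We explain why the factor is not two. Without noise, the oracle recovers $2M-1$ point sources exactly, and a blind receiver does so with $2M$ antennas. The difficult supports consist instead of two close point sources and many very narrow blocks. The oracle spends one real equation on each narrow block. A blind receiver must spend three or four, because the internal structure of the block can mask a change in the close pair. The exponents $3$ and $4$ are necessary already for two point sources, where they are the known exponents $2K-1$ and $2K$ \cite{WuYang}. Theorem~\ref{theo:main} shows that, relative to the oracle, no support is worse.
\end{rmrk}

\begin{rmrk}
Part (a) applies to any penalty minimized over the set of fits, however the penalty is tuned. By \eqref{eq:norms}, it also applies to nonnegative least squares over measures when the Frobenius norm of the noise is at most $\eta^4/\sqrt2$. In contrast, problem \eqref{eq:optpart} is nonconvex, and we make no claim that it can be solved efficiently. The thresholds are those of a guarantee for all supports, and a particular support may require less.
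\end{rmrk}

\begin{exmp}\label{exmp:blocks}
Let $E$ consist of $K<M$ blocks of width $b$ around fixed distinct centers, and put $r:=\lfloor(2M-1)/K\rfloor$. Appendix~\ref{app:lop} shows that, as $b\to0$,
\begin{equation}\label{eq:example}
\cE_M(E,\eta)\le C\,\frac{Kb}{M}+O(b^2+\eta b^{2-r}).
\end{equation}
Here $C$ is absolute, while the $O(\cdot)$ term depends on $M$ and the centers. At high signal-to-noise ratio, every fit from $4M-3$ antennas therefore improves on the Rayleigh scale by the occupied fraction of the angular range.
\end{exmp}

\section{Application to APS estimation in MIMO systems}
\subsection{Problem formulation}
In practice the covariance is estimated from channel samples. Let $M':=4M-3$ and $\mu\in\cM(\TT)$. As in \cite{KCY}, the receiver observes $T$ independent vectors with law
\[
\mathcal{CN}(\bm{0},\bS),\qquad\bS:=\bR_{M'}(\mu)+s^2\bm{I},
\]
where the noise variance $s^2\in(0,1]$ is known. We take $T$ even. Treating the sampling error as arbitrary noise in Theorem~\ref{theo:main} would force $\eta$ to be at least of order $T^{-1/8}$. The method below avoids this loss, so that the fourth power applies only to receiver noise and leakage.

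\subsection{Proposed method for APS estimation}
Let $\hat{\bS}_1$ and $\hat{\bS}_2$ be the sample covariance matrices of the two halves of the data. Following the idea of weighted covariance matching \cite{COMET}, let $\tilde{\bS}$ minimize
$\|\hat{\bS}_1^{-1/2}(\hat{\bS}_2-\bm{X})\hat{\bS}_1^{-1/2}\|_{\mathrm{F}}$
over Hermitian Toeplitz matrices $\bm{X}$. We return any nonnegative measure $\nu$ with
\begin{equation}\label{eq:method}
\bR_{M'}(\nu)=\tilde{\bS}-(1-\gamma)s^2\bm{I},\qquad\gamma:=C_0\sqrt{M/T}.
\end{equation}
The first step is linear least squares and the second is a convex feasibility problem. Neither uses $E$ or $\eta$.

\begin{theo}\label{theo:samples}
There are absolute constants $C_0,C\ge1$ with the following properties for all $M\ge2$, $E$, and $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] Suppose that $T\ge4C_0^2M$ and $\mu(\TT\setminus E)+\gamma s^2\le\eta^4$. With probability at least $0.9$, \eqref{eq:method} has a nonnegative solution, and every such solution satisfies
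\[d(\nu,\mu)\le C\bigl(\cE_M(E,\eta)+T^{-1/2}\bigr).\]
\item[(b)] Consider any estimator that knows $E$ and observes $T$ samples from $M$ antennas with noise variance at least $2\eta M\sqrt{T}$. Its worst-case expected error over $\cM(E)$ is at least $C^{-1}(\cE_M(E,\eta)+T^{-1/2})$.
\end{enumerate}
\end{theo}

The blind receiver thus needs no more samples than the oracle. The proof is in Appendix~\ref{app:samples}.

\subsection{Error bound for the LOP-$\ell_2/\ell_1$ penalty}
We return to the deterministic model and identify $\bm{x}\in\mathbb{R}_+^N$, $N\ge2$, with the measure $\sum_jx_j\delta_{2\pi j/N}$. The next result is proved in Appendix~\ref{app:lop}.

\begin{coro}\label{coro:lop}
Let $(E,\bm{x}^\star,\eta,\hat{\bR})$ be an instance with $M\ge2$, $M'=4M-3$, $p=4$, and $\|\bm{x}^\star\|_1=1$. Let $\alpha>0$, and let $\hat{\bm{x}}$ minimize $\psi_\alpha$ over the fits $\bm{x}\in\mathbb{R}_+^N$ with $\|\bm{x}\|_1=1$. Then
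\[
\|\hat{\bm{x}}-\bm{x}^\star\|_1\lesssim\sqrt{N\alpha\,\cE_M(E,\eta)}+\cE_M(E,\eta)+\sqrt{\psi_\alpha(\bm{x}^\star)-1}.
\]
The last term vanishes if $\alpha\ge\|\bm{D}\bm{x}^\star\|_1$.
\end{coro}

\begin{rmrk}
In Example~\ref{exmp:blocks}, let $\eta=0$, let the blocks have rectangular profiles, and take $\alpha=\|\bm{D}\bm{x}^\star\|_1$. Then $N\alpha\lesssim1/b$, and the $\ell_1$ error is $O(\sqrt{K/M})$ for all sufficiently small $b$, however fine the grid. A vertex of the set of fits has at most $2M'-1$ nonzero entries, so its $\ell_1$ error stays bounded away from zero as $N\to\infty$. In this regime nonnegativity already locates the power, and the penalty turns Wasserstein accuracy into $\ell_1$ accuracy.
\end{rmrk}

\appendices

\section{Proof of sufficiency in Theorem~\ref{theo:main}}\label{app:suff}
Throughout the appendices, $n:=M-1\ge1$.

\subsection{From oracle accuracy to polynomial approximation}
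The first lemma is the usual duality of optimal recovery \cite{MR}. Define
\[
\omega(E,\eta):=\sup\{d(\sigma,0)\mid\operatorname{supp}\sigma\subset E,\ \|\sigma\|\le1,\ \|\bR_M(\sigma)\|_\diamond\le\eta\}.
\]

\begin{lemm}\label{lemm:dual}
We have $\omega/2\le\cE_M\le2\omega$ and $\omega(E,\eta)\ge\eta$. Moreover, $\omega(E,\eta)\to\omega(E,0)$ as $\eta\downarrow0$, and
\begin{equation}\label{eq:dual}
\omega(E,\eta)=\sup_{f\in\mathcal{F}}\ \inf_{q\in\cT_n\text{ real}}\bigl(\|f-q\|_E+\eta\|q\|_\TT\bigr).
\end{equation}
\end{lemm}
\begin{proof}
If $\sigma$ is admissible, then $\sigma_+,\sigma_-\in\cM(E)$ can produce the same data, so $\cE_M\ge\omega/2$. If the oracle returns any $\nu\in\cM(E)$ compatible with the data, then $(\mu-\nu)/2$ is admissible, so $\cE_M\le2\omega$. The choice $\sigma=\eta\delta_z$ with $z\in E$ gives $\omega\ge\eta$. The limit follows from weak-$*$ compactness, since $d(\cdot,0)$ is weak-$*$ continuous on bounded sets.

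For $\eta>0$, give $C(E)\times C(\TT)$ the norm $\|g_1\|_E+\eta\|g_2\|_\TT$. The infimum in \eqref{eq:dual} is the distance from $(f,0)$ to the subspace of pairs $(q,q)$. By the Hahn--Banach theorem, it is the maximum of $\int f\,\mathrm{d}\sigma$ over $\sigma$ on $E$ and $\kappa$ on $\TT$ such that $\|\sigma\|\le1$, $\|\kappa\|\le\eta$, and $\sigma-\kappa$ annihilates $\cT_n$. For $\eta=0$, argue in $C(E)$ alone.
\end{proof}

Let $\eta>0$, and define the weight $W:=1$ on $E$ and $W:=1/\eta$ elsewhere. Fix any $\varepsilon>2\pi\cE_M(E,\eta)$, so that $\varepsilon>\pi\omega\ge\eta$. After subtracting a constant, a $1$-Lipschitz function is bounded by $\pi/2$. Hence \eqref{eq:dual} gives the only property of $E$ that we shall use:
\begin{equation}\label{eq:J}
\text{every real $1$-Lipschitz $f$ admits a real $q\in\cT_n$ with $|f-q|\le\varepsilon W$ on $\TT$.}
\end{equation}
This extends to vector-valued functions with no dependence on the dimension.

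\begin{lemm}\label{lemm:vector}
Let $\rho$ be a finite nonnegative measure, and let $F\colon\TT\to\mathbb{C}^J$ be $1$-Lipschitz for the Euclidean norm. There is $Q\in(\cT_n)^J$ with $\int\|F-Q\|_2^2\,\mathrm{d}\rho\lesssim\varepsilon^2\|W\|_\rho^2$.
\end{lemm}
\begin{proof}
For real $g\in L^\infty(\TT)$, take a primitive of $g-\int g\,\mathrm{d}\lambda$. Let $Ug$ be its residual after orthogonal projection onto $\cT_n$ in $L^2(\rho)$. Then $U$ is linear, and $\|U\|\le2\varepsilon\|W\|_\rho$ by \eqref{eq:J}. The little Grothendieck theorem \cite[Sect.~5]{Pisier} states that every bounded operator $U$ from a real $L^\infty$ space to a Hilbert space satisfies
\[
\sum_j\|Ug_j\|^2\le\frac\pi2\|U\|^2\Bigl\|\sum_jg_j^2\Bigr\|_\infty
\]
for all finite families $(g_j)$. Apply it to the derivatives of the real and imaginary parts of the components of $F$.
\end{proof}

\subsection{Cauchy transforms}
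For $x\in\TT$ and $t\in(0,1]$, write $w=x+\imath t$ and
\[
k_w(y):=\frac12\cot\frac{y-w}{2},\qquad\langle y\rangle_x:=t+|y-x|.
\]
Since $|\sin((y-w)/2)|$ is comparable to $\langle y\rangle_x$, we have, for $y,y'\in\TT$,
\begin{equation}\label{eq:kernel}
|k_w(y)|\lesssim\frac1{\langle y\rangle_x},\qquad
|k_w(y)-k_w(y')|\lesssim\frac{|y-y'|}{\langle y\rangle_x\langle y'\rangle_x}.
\end{equation}
A \emph{$t$-grid} is a set $X\subset\TT$ of $\lceil1/t\rceil$ equally spaced points. It satisfies
\begin{equation}\label{eq:grid}
\sum_{x\in X}\langle y\rangle_x^{-2}\lesssim t^{-2}\qquad(y\in\TT).
\end{equation}
For a signed measure $\sigma$, put $S(w):=\int k_w\,\mathrm{d}\sigma$ and $I(t):=\int|S(x+\imath t)|\,\mathrm{d}\lambda(x)$. Then $I(t)$ is at most the average of $t\sum_{x\in X}|S(w)|$ over the translates of $X$.

\begin{lemm}\label{lemm:smooth}
For $\varepsilon\in(0,1]$, we have $d(\sigma,0)\lesssim|\sigma(\TT)|+\varepsilon\|\sigma\|+I(1)+\int_\varepsilon^1I(t)\,\mathrm{d}t$.
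\end{lemm}
\begin{proof}
Let $\Pi_t(x):=\sum_{j\in\mathbb{Z}}e^{-|j|t+\imath jx}$ be the Poisson kernel. Then $\Pi_t(x-y)=2\operatorname{Im}k_w(y)$ and $\|\Pi_t'\|_{L^1(\lambda)}=2/(\pi\sinh t)$. For $f\in\mathcal{F}$, comparing Fourier coefficients gives
\[
f-\int f\,\mathrm{d}\lambda=-\int_0^\infty4t\,\Pi_t*\Pi_t'*f'\,\mathrm{d}t.
\]
Therefore $|\int f\,\mathrm{d}\sigma|\lesssim|\sigma(\TT)|+\int_0^\infty(t/\sinh t)\|\Pi_t*\sigma\|_{L^1(\lambda)}\,\mathrm{d}t$. The last norm is nonincreasing in $t$, is at most $\|\sigma\|$, and is at most $2I(t)$. Split the integral at $\varepsilon$ and $1$.
\end{proof}

With $u=e^{\imath y}$ and $u_0=e^{\imath w}$, we have $k_w=\frac{\imath}{2}\frac{u+u_0}{u-u_0}$. Hence $(h-h(w))k_w\in\cT_J$ for every $h\in\cT_J$. If $\sigma$ annihilates $\cT_J$, it follows that
\begin{equation}\label{eq:repro}
\int hk_w\,\mathrm{d}\sigma=h(w)S(w)\qquad(h\in\cT_J).
\end{equation}
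Applying \eqref{eq:repro} to a square is the classical Weyl disc argument \cite{Akhiezer}. The next lemma constructs suitable polynomials from \eqref{eq:J} alone.

\subsection{The two polynomials}
\begin{lemm}\label{lemm:key}
Let $\varepsilon\le t\le1$ and let $X$ be a $t$-grid. There are a real $B\in\cT_n$ with $|B|\le7W$ and radii $r_x\ge t$, $x\in X$, such that the following hold with $m_x(y):=\min\{r_x,\langle y\rangle_x\}$.
\begin{enumerate}
\item[(i)] For each $x\in X$ there is $L_x\in\cT_n$ that vanishes at $w$, has derivative $1$ there, and satisfies $|L_x|\lesssim(1+|B|)m_x$ on $\TT$.
\item[(ii)] For every finite nonnegative measure $\rho$ there are $q_x\in\cT_n$ with
\[\sum_{x\in X}\|m_x(k_w-q_x)\|_\rho^2\lesssim(\varepsilon/t)^2\|W\|_\rho^2.\]
\end{enumerate}
\end{lemm}
\begin{proof}
Let $Z$ be a maximal subset of $E$ with mutual distances at least $6\varepsilon$. Let $r_x-t$ be the distance from $x$ to the second nearest point of $Z$, or $\pi$ if $|Z|=1$.

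(i) It suffices to find an algebraic polynomial $\Lambda$ of degree at most $2n$ with
\[
\Lambda(u_0)=0,\qquad\Lambda'(u_0)=1,\qquad|\Lambda(e^{\imath y})|\lesssim(1+|B(y)|)m_x(y).
\]
Indeed, $L_x:=-\imath u_0^{n-1}u^{-n}\Lambda(u)$ then has the stated properties, because $|u_0|<1$. Note that $|u-u_0|\le\langle y\rangle_x$. If $|Z|=1$, take $B=0$ and $\Lambda=u-u_0$.

Suppose that $|Z|\ge2$. Label the points of $Z$ by $0$, $3\varepsilon$, or $6\varepsilon$ so that cyclic neighbors have different labels. The piecewise linear interpolant of the labels is $1$-Lipschitz. Let $q$ be its approximation from \eqref{eq:J}, and put $B:=q/\varepsilon$. Then $|B|\le7W$, and the values of $B$ at neighbors in $Z$ differ by at least $1$.

Put $D:=B-B(w)$. The closed arc of radius $r_x-t$ about $x$ contains two neighbors in $Z$. At one of them, say $c$, we have $|D(c)|\ge1/2$. Also $|D(c)|\ge|B(w)|-7$, so $17|D(c)|\ge1+|B(w)|$. Consequently
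\begin{equation}\label{eq:ratio}
|D(y)|\le17(1+|B(y)|)\,|D(c)|\qquad(y\in\TT).
\end{equation}
The function $u^nD$ is a polynomial in $u$ of degree at most $2n$ that vanishes at $u_0$. Replace each of its factors $u-a$ with $|a|>1$ by $1-\bar au$. The resulting polynomial $H$ vanishes at $u_0$, has all its zeros in the closed unit disc, and satisfies $|H(e^{\imath y})|=|D(y)|$.

Let $v:=(1+r_x)e^{\imath c}$. Since $|v-a|\ge|e^{\imath c}-a|$ whenever $|a|\le1$, we have $|H(v)|\ge|D(c)|$. Define
\[
\Lambda(u):=\frac{(u-u_0)(u_0-v)}{u-v}\Bigl(1-\frac{H(u)}{H(v)}\Bigr).
\]
This is a polynomial of degree at most $2n$, with $\Lambda(u_0)=0$ and $\Lambda'(u_0)=1$. For $|u|=1$ we have $|u_0-v|\le2r_x\le2|u-v|$, and hence $|u-u_0|\le3|u-v|$. The first factor of $\Lambda$ therefore has modulus at most $\min\{2\langle y\rangle_x,6r_x\}$. The second factor is $\lesssim1+|B(y)|$ by \eqref{eq:ratio}.

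(ii) For $z\in Z$, let $F(z):=(r_xk_w(z))_{x\in X}$. If $z\ne z'$ lie in $Z$, then $\max\{\langle z\rangle_x,\langle z'\rangle_x\}\ge r_x$ by the definition of $r_x$. So \eqref{eq:kernel} gives
\[
|F_x(z)-F_x(z')|\lesssim|z-z'|\bigl(\langle z\rangle_x^{-1}+\langle z'\rangle_x^{-1}\bigr).
\]
By \eqref{eq:grid}, $\|F(z)-F(z')\|_2\lesssim|z-z'|/t$. Since $r_x\le1+\pi$, also $\|F(z)\|_2\lesssim1/t$. Extend $F$ to $\TT$ linearly between neighbors, or as a constant if $|Z|=1$. Both bounds persist. Lemma~\ref{lemm:vector} gives $Q$ with $\int\|F-Q\|_2^2\,\mathrm{d}\rho\lesssim(\varepsilon/t)^2\|W\|_\rho^2$, and we set $q_x:=Q_x/r_x$. As $m_x\le r_x$, it remains to show that
\begin{equation}\label{eq:pointwise}
\sum_{x\in X}m_x(y)^2\,|k_w(y)-F_x(y)/r_x|^2\lesssim(\varepsilon/t)^2W(y)^2.
\end{equation}
For $y\in E$, choose $z\in Z$ with $|y-z|\le6\varepsilon$. By \eqref{eq:kernel}, $m_x(y)|k_w(y)-k_w(z)|\lesssim\varepsilon/\langle z\rangle_x$. Moreover $\|F(z)-F(y)\|_2\lesssim\varepsilon/t$. These two bounds and \eqref{eq:grid} prove \eqref{eq:pointwise}. For $y\notin E$, the bounds $m_x|k_w|\lesssim1$ and $\|F\|_2\lesssim1/t$ show that the left side is $\lesssim t^{-2}$. This suffices because $\varepsilon W(y)=\varepsilon/\eta\ge1$.
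\end{proof}

\subsection{Measures with equal covariance}
\begin{prop}\label{prop:core}
Let $\eta\in[0,1]$, and let $\mu,\nu$ be nonnegative measures of mass at most $3$.
\begin{enumerate}
\item[(a)] If $\mu-\nu$ annihilates $\cT_{4n}$ and $\mu(\TT\setminus E)\le3\eta^4$, then $d(\mu,\nu)\lesssim\cE_M(E,\eta)$.
\item[(b)] If $\mu-\nu$ annihilates $\cT_{3n}$, $\mu(\TT\setminus E)\le3\eta^3$, and $\nu(\TT\setminus E')\le3\eta^3$, then $d(\mu,\nu)\lesssim\cE_M(E,\eta)+\cE_M(E',\eta)$.
\end{enumerate}
\end{prop}
\begin{proof}
By Lemma~\ref{lemm:dual}, the case $\eta=0$ follows by letting $\eta\downarrow0$. Assume $\eta>0$. Take any $\varepsilon>2\pi\cE_M(E,\eta)$, and in (b) require also $\varepsilon>2\pi\cE_M(E',\eta)$. We show that $d(\mu,\nu)\lesssim\varepsilon$, and we may assume $\varepsilon\le1$. With $\sigma:=\mu-\nu$, it is enough to prove
\begin{equation}\label{eq:goal}
A:=\sum_{x\in X}|S(w)|\lesssim\varepsilon^2/t^3
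\end{equation}
for all $t\in[\varepsilon,1]$ and all $t$-grids $X$. Indeed, then $I(t)\lesssim\varepsilon^2/t^2$, and Lemma~\ref{lemm:smooth} gives the claim.

(a) Apply Lemma~\ref{lemm:key} with $\rho:=W^2\mu$, for which $\|W\|_\rho^2=\int W^4\,\mathrm{d}\mu\le6$. Put $P_x:=(k_w-q_x)L_x$. The kernel $k_w$ has residue $1$ at $w$, so $P_x\in\cT_{2n}$ and $P_x(w)=1$. Since $1+|B|\le8W$,
\begin{equation}\label{eq:P}
\sum_{x\in X}\|P_x\|_\mu^2\lesssim(\varepsilon/t)^2.
\end{equation}
Both $P_x^2$ and $|P_x|^2$ lie in $\cT_{4n}$. By \eqref{eq:repro} and \eqref{eq:kernel},
\[
|S(w)|=\Bigl|\int P_x^2k_w\,\mathrm{d}\sigma\Bigr|\lesssim\frac{\|P_x\|_\mu^2+\|P_x\|_\nu^2}{t}=\frac{2\|P_x\|_\mu^2}{t}.
\]
Summing over $x$ proves \eqref{eq:goal}.

(b) In this part a prime marks an object built from $E'$. Polynomials in $\cT_n$ have the same norm in $L^2(\mu)$ and $L^2(\nu)$. Hence $\|B\|_\nu=\|B\|_\mu\le7\|W\|_\mu\lesssim1$, and likewise for $B'$. Put
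\[
\beta:=1+|B|+|B'|,\qquad\tau:=\mu|_{\TT\setminus E}+\nu|_{\TT\setminus E'},\qquad
\rho:=\beta^2\mu|_E+\frac{\tau}{\eta},\qquad\rho':=\beta^2\nu|_{E'}+\frac{\tau}{\eta}.
\]
Since $\|\tau\|\le6\eta^3$, we have $\|W\|_\rho+\|W'\|_{\rho'}\lesssim1$. Lemma~\ref{lemm:key}(ii) provides errors $e_x:=k_w-q_x$ and $e_x':=k_w-q_x'$ with
\begin{equation}\label{eq:errors}
\sum_x\bigl(\|m_xe_x\|_\rho^2+\|m_x'e_x'\|_{\rho'}^2\bigr)\lesssim\frac{\varepsilon^2}{t^2},\qquad
\sum_x\bigl(\|e_x\|_\rho^2+\|e_x'\|_{\rho'}^2\bigr)\lesssim\frac{\varepsilon^2}{t^4}.
\end{equation}
The second bound follows from the first because $m_x,m_x'\ge t$.

For each $x$, take $L_x$ from Lemma~\ref{lemm:key}(i), applied to $E$ if $r_x\le r_x'$ and to $E'$ otherwise. Then $|L_x|\lesssim\beta\min\{m_x,m_x'\}$. The polynomial $e_xL_x\in\cT_{2n}$ equals $1$ at $w$, and $e_xL_xq_x'\in\cT_{3n}$. Thus \eqref{eq:repro} yields
\[
S(w)=\int e_xe_x'L_x\,\mathrm{d}\sigma.
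\]
Bound $|\sigma|$ by $\tau+\mu|_E+\nu|_{E'}$, and apply the Cauchy--Schwarz inequality and \eqref{eq:errors} to each part. On $\tau$ we use $\beta\lesssim1/\eta$. This gives
\begin{equation}\label{eq:A}
A\lesssim\frac{\varepsilon^2}{t^3}+\frac{\varepsilon}{t}\Bigl(\sum_x\bigl(\|e_x'\|_\mu^2+\|e_x\|_\nu^2\bigr)\Bigr)^{1/2}.
\end{equation}

It remains to control each error under the other measure. Let $g:=q_x-q_x'=e_x'-e_x\in\cT_n$, and let $g^*\in\cT_n$ equal $\bar g$ on $\TT$. Write $\|g\|$ for the common value of $\|g\|_\mu$ and $\|g\|_\nu$. By \eqref{eq:repro},
\[
\|g\|^2=\int q_xg^*\,\mathrm{d}\mu-\int q_x'g^*\,\mathrm{d}\nu
=g^*(w)S(w)-\int e_xg^*\,\mathrm{d}\mu+\int e_x'g^*\,\mathrm{d}\nu.
\]
Applying \eqref{eq:repro} to $(g^*)^2$ gives $|g^*(w)|^2|S(w)|\lesssim\|g\|^2/t$. Hence $|g^*(w)S(w)|\lesssim\|g\|\sqrt{|S(w)|/t}$, and so
\[
\|g\|\lesssim\|e_x\|_\mu+\|e_x'\|_\nu+\sqrt{|S(w)|/t}.
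\]
By the triangle inequality, $\|e_x'\|_\mu$ and $\|e_x\|_\nu$ obey the same bound. Since $\mu\le\rho$ and $\nu\le\rho'$, \eqref{eq:errors} and \eqref{eq:A} now give
\[
A\lesssim\frac{\varepsilon^2}{t^3}+\Bigl(\frac{\varepsilon^2}{t^3}\,A\Bigr)^{1/2}.
\]
As $A$ is finite, \eqref{eq:goal} follows.
\end{proof}

\subsection{Completion of the proof}
Let $\nu$ be a fit. Then $\bR_{M'}(\mu-\nu)=\bR_{M'}(\kappa)$ for some $\kappa$ with $\|\kappa\|\le2\eta^p\le4\cE_M(E,\eta)$, where the last step uses Lemma~\ref{lemm:dual}. The nonnegative measures $\mu+\kappa_-$ and $\nu+\kappa_+$ agree on $\cT_{M'-1}$ and have mass at most $3$. Their distance differs from $d(\mu,\nu)$ by at most $\|\kappa\|$.

If $M'-1\ge4n$ and $p\ge4$, Proposition~\ref{prop:core}(a) applies to this pair and gives \eqref{eq:oracle}. If $M'-1\ge3n$ and $p\ge3$, Proposition~\ref{prop:core}(b) gives
$d(\mu,\nu)\lesssim\cE_M(E,\eta)+\cE_M(E',\eta)$
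for every feasible pair $(E',\nu)$ of \eqref{eq:optpart}. The pair $(E,\mu)$ is feasible, so passing to the limit along a minimizing sequence gives \eqref{eq:oracle}.\hfill$\square$

\section{Proof of necessity in Theorem~\ref{theo:main}}\label{app:nec}
In this appendix $a\downarrow0$ and $b:=a^{3/2}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $M$, $M'$, and $p$.

\subsection{Number of antennas}
Put $c_j:=1+j/n$ for $1\le j\le2n-1$. Suppose that $E$ consists of two points of $[0,3a]$ and a closed subset of $\bigcup_j[c_j,c_j+2b]$. We claim that
\begin{equation}\label{eq:easy}
\cE_M(E,0)=O(b).
\end{equation}
Interpolate $f\in\mathcal{F}$ by $q\in\cT_n$ at the two points and at the $c_j$. Write the conditions at the two points as one value and one divided difference. The data are then bounded by $1$. As $a\to0$, the system converges to a Hermite interpolation problem with $2n+1$ conditions, which is nonsingular. So the coefficients of $q$ are $O(1)$, and $\|f-q\|_E=O(b)$. Lemma~\ref{lemm:dual} gives \eqref{eq:easy}.

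For points $0\le\theta_1<\dots<\theta_{2J}<2\pi$, define
\[
\sigma:=a^3\sum_{j=1}^{2J}\frac{\delta_{\theta_j}}{\prod_{l\ne j}\sin((\theta_j-\theta_l)/2)}.
\]
The signs of the atoms alternate. With $u_j=e^{\imath\theta_j}$, the $j$th denominator is a fixed multiple of $u_j^{1-J}\prod_{l\ne j}(u_j-u_l)$. For $h\in\cT_{J-1}$, the integral $\int h\,\mathrm{d}\sigma$ is therefore a multiple of a divided difference of order $2J-1$ of the polynomial $u^{J-1}h$. That polynomial has degree at most $2J-2$, so the integral vanishes. Hence $\bR_{M'}(\sigma_+)=\bR_{M'}(\sigma_-)$ for all $M'\le J$.

We use two configurations. Both begin with the points $0,a,2a,3a$.
\begin{enumerate}
\item[(a)] Add $c_j,\ c_j+b,\ c_j+2b,\ c_j+1/(2n)$ for every $j$. There are $8n$ points, so $J=4M-4$.
\item[(b)] Add $c_j,\ c_j+b,\ c_j+2b$ for every $j$, and delete the last point. There are $6n$ points, so $J=3M-3$.
\end{enumerate}
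In both cases the first four atoms have modulus $\Theta(1)$, and the others have modulus $O(a^3/b^2)=O(1)$. After multiplication by a constant, $\sigma_\pm\in\cM(\TT)$. The test function $(a-|\theta|)_+$ shows that $d(\sigma_+,\sigma_-)$ is at least of order $a$.

In configuration (a), the part of $\sigma$ on the odd-numbered points has support $E=\{0,2a\}\cup\bigcup_j\{c_j,c_j+2b\}$, which satisfies \eqref{eq:easy}. The other part is a fit with $\eta=0$. Since $a/b\to\infty$, no constant $C$ works for all fits when $M'\le4M-4$.

In configuration (b), the supports of both $\sigma_+$ and $\sigma_-$ satisfy \eqref{eq:easy}. A blind estimator gives the same output for the two, so its error on one of them is at least of order $a$. Thus no blind estimator satisfies \eqref{eq:oracle} when $M'\le3M-3$.

\subsection{Noise exponent}
For $k\in\{3,4\}$, take the finite difference $\sigma:=2^{1-k}\sum_{j=0}^k(-1)^j\binom kj\delta_{ja}$. The parts $\sigma_\pm$ are probability measures at distance $\Theta(a)$. By \eqref{eq:norms}, $\|\bR_{M'}(\sigma)\|_\diamond\le C'a^k$ for some $C'=C'(M')>0$. Suppose that $p<k$, and define $\eta$ by $\eta^p=C'a^k$, so that $\eta=o(a)$.

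On a two-point set $E\subset[0,4a]$, each $f\in\mathcal{F}$ is interpolated by a combination of $1$ and $\sin\theta$ with bounded coefficients. Hence $\cE_M(E,\eta)=O(\eta)=o(a)$. For $k=4$, the measure $\sigma_-$ has two atoms, and $\sigma_+$ is a fit to its covariance. This rules out $p<4$ in (a). For $k=3$, both parts have two atoms and can produce the same data. This rules out $p<3$ in (b).\hfill$\square$

\section{Proof of Theorem~\ref{theo:samples}}\label{app:samples}
(a) For $C_0$ large, $\bS/2\preceq\hat{\bS}_1\preceq2\bS$ with probability at least $0.98$, by the singular value bounds for Gaussian matrices \cite[Theorem~4.6.1]{Vershynin}. Condition on a first half of the data for which this holds. Put $\bm{V}:=\hat{\bS}_1^{-1/2}$ and $\bD:=\tilde{\bS}-\bS$.

The matrix $\bm{V}\bD\bm{V}$ is the orthogonal projection of $\bm{G}:=\bm{V}(\hat{\bS}_2-\bS)\bm{V}$ onto a fixed real subspace of dimension $2M'-1$. For Hermitian $\bm{H}$,
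\[
\mathbb{E}(\operatorname{tr}\bm{H}\bm{G})^2=\frac2T\operatorname{tr}\bigl((\bm{H}\bm{V}\bS\bm{V})^2\bigr)\le\frac8T\|\bm{H}\|_{\mathrm{F}}^2.
\]
Projection does not increase $\|\bm{H}\|_{\mathrm{F}}$, so the same bound holds with $\bm{V}\bD\bm{V}$ in place of $\bm{G}$. Summing over an orthonormal basis of the subspace gives $\mathbb{E}\|\bm{V}\bD\bm{V}\|_{\mathrm{F}}^2\lesssim M/T$. Splitting a rank-one matrix into Hermitian and skew-Hermitian parts gives
$\mathbb{E}|\bm{v}^\HH\bD\bm{u}|^2\lesssim(\bm{u}^\HH\bS\bm{u})(\bm{v}^\HH\bS\bm{v})/T$
for fixed vectors $\bm{u},\bm{v}$.

For $h\in\cT_{4n}$, put $\Delta(h):=\int h\,\mathrm{d}\kappa$, where $\bR_{M'}(\kappa)=\bD$. Polynomials in $\cT_{2n}$ have $M'$ coefficients. With $\mu_0:=\mu+s^2\lambda$, the last bound therefore implies
\begin{equation}\label{eq:bilinear}
\mathbb{E}|\Delta(g_1g_2)|\lesssim T^{-1/2}\|g_1\|_{\mu_0}\|g_2\|_{\mu_0}\qquad(g_1,g_2\in\cT_{2n}).
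\end{equation}

By Markov's inequality, for $C_0$ large, the event $\Omega:=\{-\gamma\bS\preceq\bD\preceq\gamma\bS\}$ has conditional probability at least $0.98$. Put $\mu_1:=\mu+\gamma s^2\lambda$. Since $\gamma\le1/2$, we have $\mu_1\ge\gamma\mu_0$. The right side of \eqref{eq:method} equals $\bR_{M'}(\mu_1)+\bD$, which on $\Omega$ lies between $\bm{0}$ and $2\bR_{M'}(\mu_1)$. Every positive semidefinite Toeplitz matrix is the covariance of a nonnegative measure \cite{GS}. So solutions $\nu$ exist, and each satisfies $\|g\|_\nu^2\le2\|g\|_{\mu_1}^2$ for $g\in\cT_{2n}$.

Take $\varepsilon:=7\cE_M(E,\eta)>0$. Since $\mu$ and $\nu$ have bounded mass, we may assume $\varepsilon\le1$. Fix $t\in[\varepsilon,1]$ and a $t$-grid. As $\mu_1(\TT\setminus E)\le\eta^4$, there are deterministic $P_x\in\cT_{2n}$ with $P_x(w)=1$ that satisfy \eqref{eq:P} for $\mu_1$. For $\sigma:=\mu_1-\nu$,
\[
S(w)=\int P_x^2k_w\,\mathrm{d}\sigma-\Delta(g_{1,x}g_{2,x}),\qquad g_{1,x}:=(1-P_x)k_w,\quad g_{2,x}:=1+P_x,
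\]
where $g_{1,x},g_{2,x}\in\cT_{2n}$. On $\Omega$, the moduli of the first terms sum to $\lesssim\varepsilon^2/t^3$. The second terms do not depend on $\nu$. With $\zeta:=\varepsilon/(t\sqrt\gamma)$, we have $\sum_x\|P_x\|_{\mu_0}^2\lesssim\zeta^2$. Hence, by \eqref{eq:kernel} and \eqref{eq:grid},
\[
\sum_x\|g_{1,x}\|_{\mu_0}^2\lesssim\frac{1+\zeta^2}{t^2},\qquad\sum_x\|g_{2,x}\|_{\mu_0}^2\lesssim\frac1t+\zeta^2.
\]
Let $S^*(w)$ be the supremum of $|S(w)|$ over all solutions $\nu$ on $\Omega$, and zero off $\Omega$. Using \eqref{eq:bilinear} and the Cauchy--Schwarz inequality, and then averaging over grids, we get
\[
\mathbb{E}\int S^*(x+\imath t)\,\mathrm{d}\lambda(x)\lesssim\frac{\varepsilon^2}{t^2}+T^{-1/2}\bigl(t^{-1/2}+\zeta t^{-1/2}+\zeta^2\bigr).
\]
The value of the right side at $t=1$ and its integral over $[\varepsilon,1]$ are both
\[
\lesssim\varepsilon+T^{-1/2}\bigl(1+\sqrt{\varepsilon/\gamma}+\varepsilon/\gamma\bigr)\lesssim\varepsilon+T^{-1/2},
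\]
because $\gamma\sqrt T\ge1$. Also $|\sigma(\TT)|=|\Delta(1)|$ has mean $\lesssim T^{-1/2}$, and $d(\mu,\mu_1)\le\eta^4\le\varepsilon$. Lemma~\ref{lemm:smooth} and Markov's inequality finish the proof.

(b) Let $\bS_0,\bS_1$ be two covariance matrices, and let $\ell_j$ be the eigenvalues of $\bS_0^{-1/2}(\bS_1-\bS_0)\bS_0^{-1/2}$. Suppose that $\sum_j\ell_j^2\le1/(4T)$. The Kullback--Leibler divergence between the laws of $T$ samples is then $T\sum_j(\ell_j-\log(1+\ell_j))\le1/4$. By the two-point method \cite[Ch.~2]{Tsybakov}, the minimax risk is at least a constant times the distance between the corresponding spectra.

Two kinds of pairs meet this condition. The first is $\sigma_\pm$, for any $\sigma$ admissible in the definition of $\omega(E,\eta)$. Here $\|\bR_M(\sigma)\|_{\mathrm{F}}\le M\eta$ by \eqref{eq:norms}, while $\bS_0\succeq2\eta M\sqrt T\bm{I}$. The second is $\delta_z$ and $(1-1/(2\sqrt T))\delta_z$ with $z\in E$, for which there is one nonzero eigenvalue, of modulus at most $1/(2\sqrt T)$. The risk is thus at least a constant times $\max\{\omega(E,\eta),T^{-1/2}\}$, and Lemma~\ref{lemm:dual} applies.\hfill$\square$

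\section{Proofs of Corollary~\ref{coro:lop} and of \eqref{eq:example}}\label{app:lop}
\begin{proof}[Proof of Corollary~\ref{coro:lop}]
Write $\cE:=\cE_M(E,\eta)$ and $\xi:=\psi_\alpha(\bm{x}^\star)-1$. The identity
\[
\frac{x^2}{2\varsigma}+\frac\varsigma2=x+\frac{(x-\varsigma)^2}{2\varsigma}
\]
shows that $\xi\ge0$, with equality if $\bm{\varsigma}=\bm{x}^\star$ is admissible. The error is at most $2$, so we may assume $\xi\le1$. By Theorem~\ref{theo:main}(a), we may also assume $\cE>0$.

Let $\bm{x}$ be $\bm{x}^\star$ or $\hat{\bm{x}}$, with optimal latent vector $\bm{\varsigma}$. In either case $\psi_\alpha(\bm{x})\le1+\xi$. Hence $\sum_j(x_j-\varsigma_j)^2/\varsigma_j\le2\xi$ and $\|\bm{\varsigma}\|_1\le4$, and the Cauchy--Schwarz inequality gives $\|\bm{x}-\bm{\varsigma}\|_1\le\sqrt{8\xi}$.

For an integer $1\le\ell\le N/2$, let $G_\ell$ be cyclic convolution with the weights $(\ell-|j|)_+/\ell^2$. The cyclic variation of $\bm{\varsigma}$ is at most $2\alpha$, so $\|\bm{x}-G_\ell\bm{x}\|_1\le2\sqrt{8\xi}+2\alpha(\ell-1)$. For a sign vector $\bm{v}$, the entries of $G_\ell\bm{v}$ are bounded by $1$ and its increments by $2/\ell$. Its linear interpolant therefore lies in $(N/\ell)\mathcal{F}$. As $G_\ell$ is symmetric, Theorem~\ref{theo:main}(a) gives $\|G_\ell(\hat{\bm{x}}-\bm{x}^\star)\|_1\lesssim N\cE/\ell$. Altogether,
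\[
\|\hat{\bm{x}}-\bm{x}^\star\|_1\lesssim\sqrt\xi+\alpha(\ell-1)+N\cE/\ell.
\]
Choose $\ell=\min\{\lceil\sqrt{N\cE/\alpha}\,\rceil,\lfloor N/2\rfloor\}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:example}]
Note that $r\ge\max\{2,M/K\}$. Let $f\in\mathcal{F}$. By Jackson's theorem, on each block there is an algebraic polynomial of degree less than $r$ within $Cb/r$ of $f$. By the Markov inequality for polynomials, its derivative of order $j\ge1$ at the center is $O(b^{1-j})$. Since $Kr\le2M-1$, Hermite interpolation gives $q\in\cT_{M-1}$ that matches the values and first $r-1$ derivatives of these polynomials at all centers. Its coefficients are $O(b^{2-r})$. By Taylor's theorem, $q$ differs from each polynomial by $O(b^2)$ on the corresponding block. Lemma~\ref{lemm:dual} now gives \eqref{eq:example}.
\end{proof}

\end{document}
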